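# Memory-Optimal Adversarial Online Learning via Splitting and Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much memory online linear prediction needs when the data may react to the learner. The answer is tight up to logarithmic factors for every convex comparator class that is invariant under sign changes, and it depends on what the adversary can see. For the unit $L_1$ ball, examples of Euclidean norm at most one, and $M$ bits of memory, the optimal average regret is $T^{-1/2}$ plus:

1. $M^{-1/2}$, if the adversary sees the learner's memory. Truncated gradient is optimal here.
2. $M^{-3/4}$ for Lipschitz losses and $M^{-1}$ for smooth losses, if it sees the past weight vectors.
3. $M^{-1}$ for Lipschitz losses and $M^{-4/3}$ for smooth losses, if it sees only the past predictions.

The last two cases use a new algorithm, in which features share a weight until their group has accumulated enough gradient to be split. In the third case, its amortized time per example is nearly linear in the number of nonzero features. The lower bounds make no computational assumptions.

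## 1 Introduction

We study online learning with more features than the learner can store. Langford, Li and Zhang [1] introduced truncated gradient for this situation. Their goal was a method with three properties:

1. Its state is small.
2. Its time per example scales with the number of nonzero features.
3. Its regret is close to that of gradient descent, even on adversarial data.

They established the last two properties and examined the first by experiment. This leaves a basic question: *how small can the state be, for any algorithm, if the adversarial guarantee is to survive?*

The guarantee of [1] covers data chosen in response to the learner, such as spam written after probing a filter. Keeping this coverage makes the question difficult, and the obvious approaches fall short:

1. Truncating more aggressively reduces memory. But we show that no deterministic method reaches regret near $\sqrt T$ on the $L_1$ ball with much less than $T$ bits.
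2. Hashing features into a small table works on a sequence fixed in advance. An adversary who watches the learner gains information about the hash function.
3. Hiding the hash function behind noise costs accuracy. It is not evident how much noise is needed, or whether adding noise is the best defense.

### 1.1 What Others Do

Forward-backward splitting [2] and regularized dual averaging [3] extend the approach of [1]. Their regret bounds do not control the size of the state. Feature hashing [4] fixes that size in advance. Steinhardt and Duchi [5] and Tai et al. [6] combine sketches with a small set of explicit weights, as we do, but their online guarantees assume stochastic or non-adversarially ordered data. Acharya et al. [7] reduce communication by random projection and by sparsifying iterates.

The closest work concerns $n$ experts, where memory bounds were initiated by Srinivas et al. [8]. For an adversary who sees the chosen experts, Peng and Rubinstein [9] show that average regret $\epsilon$ is attainable with $\tilde O(\sqrt n/\epsilon)$ memory and requires $\tilde\Omega(\sqrt{n/\epsilon})$. Peng and Zhang [10] use counting against a stronger adversary. Woodruff, Zhang and Zhou [11] settle the deterministic case and give partial results for an adversary who sees predictions. Our lower bounds borrow from [9] the idea of spoiling what the learner reveals and restarting in phases.

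Sketches can be broken by adaptive inputs [12]. Two standard defenses are to discard a sketch after one use [13] and to hide it with noise, as in differential privacy [14]. We use both. Adaptive dyadic partitions are also familiar from streaming [15]. We know of no earlier matching memory bounds for linear prediction against adaptive adversaries.

### 1.2 What We Do

Theorem 3.3 gives the minimax regret with $M$ bits in terms of one geometric parameter of the comparator class. Two special cases are shown below. Each entry gives the average regret in excess of $T^{-1/2}$ and, in parentheses, the memory needed for regret near $\sqrt T$. All entries are tight up to logarithmic factors when the dimension is large enough.

| Adversary sees | $L_1$ ball, Lipschitz | $L_1$ ball, smooth | $L_2$ ball, Lipschitz | $L_2$ ball, smooth |
|---|---|---|---|---|
| predictions | $M^{-1}$ ($T^{1/2}$) | $M^{-4/3}$ ($T^{3/8}$) | $M^{-1/2}$ ($T$) | $M^{-2/3}$ ($T^{3/4}$) |
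| weights | $M^{-3/4}$ ($T^{2/3}$) | $M^{-1}$ ($T^{1/2}$) | $M^{-1/4}$ ($T^{2}$) | $M^{-1/3}$ ($T^{3/2}$) |
| state | $M^{-1/2}$ ($T$) | $M^{-1/2}$ ($T$) | $1$ (the dimension) | $1$ (the dimension) |

The algorithm discards the gradients of most features. Its main idea is that a *large* discarded gradient can be paid for, because a single shared weight makes a profit while that gradient accumulates. This needs to work only with constant probability, so little noise is required to protect it.

In the two main lower bounds, the adversary runs gradient descent against the learner. This cancels the learner's profit. It cannot cancel much of the comparator's profit, because the adversary moves only in directions supplied by the learner, who knows little about the comparator.

## 2 Online Learning with Bounded Memory

We write $\|\cdot\|$ for the Euclidean norm and $c,C$ for positive absolute constants. We pad the dimension to $d=2^\Lambda\ge2$, take $T\ge 2$, and put $L=\log_2(dT)$. In round $t=1,\dots,T$:

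1. The adversary chooses an example $x_t\in\mathbb R^d$ and a loss $f_t:\mathbb R\to\mathbb R$.
2. The learner sees $x_t$ and predicts $p_t\in\mathbb R$.
3. The learner sees $f_t$ and suffers $f_t(p_t)$.

The regret against $u$ is $\mathrm{Reg}(u)=\sum_t[f_t(p_t)-f_t(u\cdot x_t)]$.

**Assumption 2.1.** We have $\|x_t\|\le1$. Each $f_t$ is convex and $1$-Lipschitz, and its derivative is $\beta$-Lipschitz, where $\beta\in(0,\infty]$. When $\beta=\infty$ the last condition is void, and $f_t'$ denotes the right derivative.

This covers the logistic loss ($\beta=1/4$) and the hinge and absolute losses ($\beta=\infty$). The adversary always knows the algorithm and its own past moves. We consider three models.

- **Model P.** The adversary also sees $p_1,\dots,p_{t-1}$.
- **Model W.** The learner chooses $w_t\in\mathbb R^d$ before seeing $x_t$ and predicts $w_t\cdot x_t$. The adversary sees $w_1,\dots,w_{t-1}$. This is the usual adaptive adversary of online convex optimization.
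- **Model S.** The adversary sees the learner's state and all randomness drawn before round $t$. Lower bounds here apply in particular to all deterministic learners.

A learner has *memory $M$* if it carries at most $M$ bits between rounds. Our lower bounds also give it a clock, fresh coins, a read-only random string, and unlimited computation within a round. The string is private except in model S. Our algorithms store all their seeds in the $M$ bits. Predictions are assumed to have finite expectation.

The comparator class $U\subset\mathbb R^d$ is compact, convex, and invariant under changing signs of coordinates. Hence shrinking coordinates of a point of $U$ keeps it in $U$. Weighted Lasso, elastic net and group Lasso balls are examples. Let $R=\max_{u\in U}\|u\|>0$, and for $X\in\{P,W,S\}$ let
$$\mathrm{Reg}^*_X(M)=\inf_{\text{learners with memory }M}\ \sup_{\text{adversaries}}\ \mathbf E\sup_{u\in U}\mathrm{Reg}(u).$$

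The relevant parameter of $U$ is
$$\Gamma_m=\max\{h\ge0:\ U\text{ contains a sum of }m\text{ disjointly supported vectors, each of norm }h\}.$$
It satisfies $\sqrt m\,\Gamma_m\le R$ and vanishes for $m>d$. For the unit $L_p$ ball with $1\le p\le2$ and $m\le d$, we have $\Gamma_m=m^{-1/p}$.

## 3 Small-Memory Online Learning

We first put truncated gradient on a fixed budget. We then add shared weights, which allow it to truncate rarely.

### 3.1 Truncated Gradient with a Budget

Fix a budget $m$ and a set $J$ of fewer than $m$ *protected* features, which are never truncated. We measure comparators by a block norm of the kind used in [16]:
$$\gamma_m(u)=\frac1m\max\Big\{\sum_{i=1}^m\|u_{B_i}\|:\ B_1,\dots,B_m\subset[d]\setminus J\text{ disjoint}\Big\}.$$
For $1\le p\le2$, Hölder's inequality gives $\gamma_m(u)\le m^{-1/p}\|u\|_p$, so $L_p$ balls need no protected features. In general we have the following.

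**Lemma 3.1.** There is a set $J$ with $|J|<m$ such that $\gamma_m(u)\le(4+2\ln m)\Gamma_m$ for all $u\in U$.

*Proof.* Fix $h>\Gamma_m$ and start with $J=\emptyset$. While $|J|<m$, look for $u\in U$ and a set of $k$ coordinates outside $J$, with $1\le k\le m$, on which $|u_j|\ge2mh/k$. Add that set to $J$, or stop if there is none.

Suppose we reach $m\le|J|<2m$. For each added set $B$, the vector $(2mh/|B|)\mathbf 1_B$ lies in $U$. Averaging these vectors with weights $|B|/|J|$ gives a point of $U$ that exceeds $h$ on all of $J$. This contradicts $h>\Gamma_m$. So we stop with $|J|<m$.

For $u\in U$, the $m$ largest entries outside $J$ now have total absolute value at most $2mh(1+\ln m)$. The other entries outside $J$ are smaller than $h$, since $h>\Gamma_m$. Their squares sum to less than $2mh^2$, since otherwise we could greedily form $m$ blocks with squared norms in $[h^2,2h^2)$. By Cauchy–Schwarz,
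$$m\gamma_m(u)\le2mh(1+\ln m)+\sqrt2\,mh .$$
There are finitely many sets $J$, so we may let $h\downarrow\Gamma_m$. $\Box$

For $y\in\mathbb R^d$, let $\alpha$ be the $(m+1)$-st largest value of $|y_j|$ outside $J$, or zero if there is none. Let $\mathrm{Trunc}(y)$ move each coordinate outside $J$ toward zero by $\alpha$, stopping at zero. This is the operator of [1] with $\theta=\infty$, with its gravity chosen by the rule of Misra and Gries [17]. It leaves at most $m$ nonzero weights outside $J$.

**Lemma 3.2.** For all $y$ and $u$, $\ \|\mathrm{Trunc}(y)-u\|^2\le\|y-u\|^2+2m\gamma_m(u)^2$.

*Proof.* Let $\rho=y-\mathrm{Trunc}(y)$, and assume $\rho\neq0$. Then $\rho\cdot y\ge\|\rho\|^2$ and $\rho_j^2\le\alpha^2\le\|\rho\|^2/m$. Divide the support of $\rho$ into blocks, closing a block as soon as its squared norm reaches $\|\rho\|^2/m$. This gives at most $m$ blocks, each of squared norm at most $2\|\rho\|^2/m$. Hence $\rho\cdot u\le\sqrt{2m}\,\gamma_m(u)\|\rho\|$, and
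$$\|y-\rho-u\|^2-\|y-u\|^2\le-\|\rho\|^2+2\sqrt{2m}\,\gamma_m(u)\|\rho\|\le2m\gamma_m(u)^2.\qquad\Box$$

By the usual telescoping argument, the rule $w_1=0$, $w_{t+1}=\mathrm{Trunc}(w_t-\eta f_t'(w_t\cdot x_t)x_t)$ satisfies, on every sequence,
$$\mathrm{Reg}(u)\le\frac{\|u\|^2}{2\eta}+\frac{\eta T}2+\frac{Tm\gamma_m(u)^2}{\eta}.\tag{1}$$
The last term is paid once per truncation. Truncating only every $K$ rounds, as proposed in [1], would divide it by $K$, but the weights would then overflow the memory between truncations.

### 3.2 Splitting and Truncation

Our algorithm keeps a set $A\supseteq J$ of features with individual weights $w_j$. The other features are covered by disjoint *groups*, which are dyadic subintervals of $[d]$ of length at least two. For a group $v$, let $x^v$ be the restriction of $x$ to $v\setminus A$. Write $a_t=f_t'(p_t)$ and
$$G^v=\sum_ta_tx_t^v,\qquad V^v=\sum_t\|x_t^v\|^2,$$
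where the sums run over the rounds in which $v$ has been updated. The vector $G^v$ is never stored. A group holds:

- the number $V^v$;
- a secret 4-wise independent sign vector $s^v$, restricted to $v\setminus A$, and at most two scalars used for prediction;
- an independent *tracker*, which is a linear sketch that estimates $\|G^v\|$.

We use the sketch of Alon, Matias and Szegedy [18]. With $O(\log(1/\delta))$ words, it estimates the norm of any fixed vector within a factor of two with probability at least $1-\delta$. We take $\delta=1/(12mT^4)$.

To *split* a group, we erase its data and replace it by its two halves, each with fresh randomness. A half consisting of one feature joins $A$ instead, with weight zero if it is new to $A$.

> **Algorithm 1: Split and Truncate**
>
> **Inputs:** $m$, $J$, and $\eta,\gamma>0$ with $m\gamma^2\ge\Lambda\eta^2$. Put $b=\gamma/\eta$ and $\tau=480b$.
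>
> **initialize** $w=0$, $A=J$, and the single group $[d]$
>
> **for** $t=1,\dots,T$
>
> 1. In model W, choose $w_t$ by (3) and split the exposed groups.
> 2. Read $x_t$. While some group has $V^v+\|x_t^v\|^2>b^2$, split it.
> 3. Predict by (2) in model P, or predict $w_t\cdot x_t$ in model W.
> 4. Set $w_j\leftarrow w_j-\eta a_tx_{t,j}$ for $j\in A$, and update all groups.
> 5. Split every group whose tracker reports at least $2\tau$.
> 6. If $t<T$ and at least $m$ splits have occurred since the last truncation (or the start), set $w\leftarrow\mathrm{Trunc}(w)$ and $A\leftarrow J\cup\mathrm{supp}(w)$. Then replace all groups by a fresh group $[d]$.

**Prediction in model P.** Let $r=2000\Lambda\gamma$. Each group has one shared weight $\omega^v\in[-r,r]$, initially zero. Its feature is $z_t^v=s^v\cdot x_t^v$ as long as the sum of squares of these inner products, including the current one, is at most $16b^2$. After that the group is *muted* and $z_t^v=0$. We predict
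$$p_t=w\cdot x_t+\sum_v\omega^vz_t^v+Z_t,\qquad Z_t\sim N\big(0,(2r\tau)^2\big)\text{ independent}.\tag{2}$$
Step 4 subtracts $ra_tz_t^v/(4b)$ from $\omega^v$ and clips the result to $[-r,r]$.

**Prediction in model W.** Here a sign vector is revealed when it is used, so we use it only once. Each group maintains $s^v\cdot G^v$. In each round, each group is independently *exposed* with probability $\pi=\Lambda/(mb^2)\le1$, and
$$w_t=w-\frac{\Lambda\eta}{\pi}\sum_{v\text{ exposed}}(s^v\cdot G^v)\,s^v.\tag{3}$$

### 3.3 Regret Analysis

The next two theorems are proved in the appendices.

**Theorem 3.1 (Upper Bound).** Let $q=1$ in model P and $q=m$ in model W. Under Assumption 2.1, Algorithm 1 satisfies, against every adversary,
$$\mathbf E\sup_{u:\,\gamma_m(u)\le\gamma}\Big[\mathrm{Reg}(u)-\frac{\|u\|^2}{2\eta}\Big]\le C\Lambda^2\eta T+\frac{C\Lambda m\gamma^2}{\eta}+T\min\{\sigma,\beta\sigma^2\},\qquad\sigma=\frac{C\Lambda\sqrt q\,\gamma^2}{\eta}.$$

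Compared with (1), the term $m\gamma^2/\eta$ is no longer multiplied by $T$. In its place we pay for the noise that hides the signs. Balancing this cost against $\eta T$ leads to the first two of the following rates, and (1) leads to the third:
$$\begin{aligned}
\epsilon_P(m)&=\min\{\Gamma_m,\ \beta^{1/3}\Gamma_m^{4/3}\},\\
\epsilon_W(m)&=\min\{m^{1/4}\Gamma_m,\ (\beta m)^{1/3}\Gamma_m^{4/3}\},\\
\epsilon_S(m)&=m^{1/2}\Gamma_m .
\end{aligned}$$
All three are zero when $\Gamma_m=0$.

**Theorem 3.2 (Lower Bound).** For $X\in\{P,W,S\}$ and all $M\ge1$,
$$\mathrm{Reg}^*_X(M)\ge c\big(R\sqrt T+T\epsilon_X(48M)\big).$$

Together they give our main result.

**Theorem 3.3 (Memory–Regret Trade-off).** Let $U$ be compact, convex and sign-invariant. Let $M\ge CL^2$ and $m=\lfloor M/(CL^2)\rfloor$. For $X\in\{P,W,S\}$ and every $\beta\in(0,\infty]$,
$$c\big(R\sqrt T+T\epsilon_X(48M)\big)\ \le\ \mathrm{Reg}^*_X(M)\ \le\ CL^6\big(R\sqrt T+T\epsilon_X(m)\big).$$

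*Proof.* Only the upper bound remains. Section 4 shows that budget $m$ fits in $O(mL^2)$ bits. Take $J$ from Lemma 3.1, and put
$$\gamma=(4+2\ln m)\Gamma_m\le CL\Gamma_m,\qquad \epsilon=\epsilon_X(m),\qquad\eta=R/\sqrt T+\epsilon.$$
In model S, and in the other models when $m\gamma^2<\Lambda\eta^2$, the claim follows from (1).

Otherwise apply Theorem 3.1. Since $m\Gamma_m^2\le R^2$, all terms except the last total at most $CL^3(R\sqrt T+T\epsilon)$. Also $\sigma\le CL^3\sqrt q\,\Gamma_m^2/\epsilon$. If $\epsilon=q^{1/4}\Gamma_m$, then $\sigma\le CL^3\epsilon$. If $\epsilon=(\beta q)^{1/3}\Gamma_m^{4/3}$, then $\beta\sigma^2\le CL^6\epsilon$. $\Box$

Substituting $\Gamma_m=1/m$ and $\Gamma_m=1/\sqrt m$, with $\beta=\infty$ or $\beta=1$, gives the table in Section 1.2 for $CL^2\le M\le d/48$.

### 3.4 Sparse Examples

The advantage of Algorithm 1 on smooth losses does not depend on dense data. Let $U$ be the unit $L_1$ ball and $J=\emptyset$, and suppose examples have at most $k$ nonzero features.

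A truncation by $\alpha$ raises $\|w-u\|^2$ by at most $2\alpha$ and lowers $\|w\|_1$ by at least $m\alpha$. A gradient step raises $\|w\|_1$ by at most $\eta\sqrt k$. The thresholds therefore sum to at most $\eta T\sqrt k/m$, and the last term of (1) improves to $T\sqrt k/m$.

For constant $k$ this is optimal in model S, up to logarithmic factors (Appendix B.3). Our lower bound in model P uses $k=1$. So for constant $k$ and $\beta=1$, the excess rate is $M^{-1}$ in model S and $M^{-4/3}$ in model P.

## 4 Efficient Implementation

If $m>d$, all weights fit in memory, so assume $m\le d$. By Lemma A.1, the algorithm holds $O(m)$ groups and individual weights. A 4-wise independent sign vector has a seed of $O(\Lambda)$ bits. The state therefore takes $O(mL)$ words.

We keep $A$ in a search tree and the groups in a binary trie. In model P, a group containing no nonzero feature of $x_t$ needs no work. Each nonzero feature descends at most $\Lambda$ levels, and creating or updating a group takes $O(L)$ word operations. A truncation takes $O(mL)$ operations, which we charge to the preceding $m$ splits. An example with $k$ nonzero features thus costs $O((k+1)L^2)$ amortized operations and one Gaussian sample. Model W also handles at most $\Lambda/b^2$ exposed groups per round in expectation.

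To count bits, round $a_t$ and the entries of $x_t$ toward zero to multiples of $\zeta=(dT)^{-C}$ before they enter the state. Then $w/\eta$, $V^v$ and all counters are multiples of $\zeta^2$ of polynomial size. The number $4b\omega^v/r$ is such a multiple plus one of $0,\pm4b$. So the state is stored exactly in words of $O(L)$ bits.

Lemmas A.1–A.4 use only that $a_t\in[-1,1]$ is determined by $f_t$ and $p_t$, so they hold for the rounded values. The noise term is bounded using the unrounded $a_t$. Undoing the rounding in the other terms costs at most $\mathrm{poly}(dT)\,\zeta\,(\eta+R)$, since $b\le CL\sqrt T$ in Theorem 3.3. This is negligible. The same rounding applies to (1).

## 5 Conclusion

Truncated gradient, with its gravity set by a budget, has a nearly optimal memory–regret trade-off among learners that keep no secrets. Private randomness improves the exponent by an amount that depends on what the learner reveals and on the smoothness of the loss. Splitting and truncation attains the best exponent in each case.

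Our bounds are in expectation, and we have not optimized constants or logarithms. The new predictor has a short description, but its shared weights mean that it is not a sparse vector. We have treated only examples of bounded Euclidean norm, so the gaps for experts in [9, 11] are not closed here.

## References

[1] J. Langford, L. Li, T. Zhang. Sparse online learning via truncated gradient. *JMLR*, 2009. arXiv:0806.4686.

[2] J. Duchi, Y. Singer. Efficient online and batch learning using forward backward splitting. *JMLR*, 2009.

[3] L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *JMLR*, 2010.

[4] K. Weinberger, A. Dasgupta, J. Langford, A. Smola, J. Attenberg. Feature hashing for large scale multitask learning. *ICML*, 2009.

[5] J. Steinhardt, J. Duchi. Minimax rates for memory-bounded sparse linear regression. *COLT*, 2015.

[6] K. S. Tai, V. Sharan, P. Bailis, G. Valiant. Sketching linear classifiers over data streams. *SIGMOD*, 2018.

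[7] J. Acharya, C. De Sa, D. Foster, K. Sridharan. Distributed learning with sublinear communication. *ICML*, 2019.

[8] V. Srinivas, D. Woodruff, Z. Xu, S. Zhou. Memory bounds for the experts problem. *STOC*, 2022.

[9] B. Peng, A. Rubinstein. Near optimal memory-regret tradeoff for online learning. *FOCS*, 2023.

[10] B. Peng, F. Zhang. Online prediction in sub-linear space. *SODA*, 2023.

[11] D. Woodruff, F. Zhang, S. Zhou. Streaming algorithms for learning with experts: deterministic versus robust. arXiv:2303.01709.

[12] E. Cohen, J. Nelson, T. Sarlós, U. Stemmer. Tricking the hashing trick: a tight lower bound on the robustness of CountSketch to adaptive inputs. arXiv:2207.00956.

[13] O. Ben-Eliezer, R. Jayaram, D. Woodruff, E. Yogev. A framework for adversarially robust streaming algorithms. *PODS*, 2020.

[14] A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias, U. Stemmer. Adversarially robust streaming algorithms via differential privacy. *NeurIPS*, 2020.

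[15] N. Shrivastava, C. Buragohain, D. Agrawal, S. Suri. Medians and beyond: new aggregation techniques for sensor networks. *SenSys*, 2004.

[16] S. Montgomery-Smith. The distribution of Rademacher sums. *Proc. AMS*, 1990.

[17] J. Misra, D. Gries. Finding repeated elements. *Science of Computer Programming*, 1982.

[18] N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.

[19] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[20] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

## A Proof of Theorem 3.1

We use two standard facts. First, projected gradient descent with step $\alpha$ on a closed convex set satisfies, for every $y$ in the set and every sequence $g_t$ [19],
$$\sum_tg_t\cdot(y_t-y)\le\frac{\|y_1-y\|^2}{2\alpha}+\frac\alpha2\sum_t\|g_t\|^2.\tag{4}$$
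Second, the Paley–Zygmund inequality gives
$$\mathbf EY^4\le3(\mathbf EY^2)^2\quad\Longrightarrow\quad\Pr\big(Y^2\ge\tfrac14\mathbf EY^2\big)\ge\tfrac3{16}.\tag{5}$$
The hypothesis holds for $Y=s\cdot G$ when $G$ is fixed and $s$ has 4-wise independent signs.

A *period* is a stretch of rounds ending with a truncation or with round $T$. Let $N$ be the total number of splits. Call a group *large* if $\|G^v\|\ge\tau$ at the end of its life, and let $N_+$ be the number of large groups. Put
$$\kappa=\Lambda\gamma\tau=480\Lambda\gamma^2/\eta,\qquad N_0=3\Lambda T/b^2+3m.$$
We will show that each split costs $O(\kappa)$ and each large group earns more than that in expectation.

**Lemma A.1.**

(a) A period has fewer than $6m$ splits and fewer than $12m$ groups. In total there are at most $N/m+1$ periods and $3N+1$ groups.

(b) With probability at least $1-T^{-2}$, all tracker reports are correct within a factor of two. On this event $\mathcal E$, we have $\|G^v\|\le4\tau$ at the start of each round, and $\|G^v\|\le5\tau$ at all times. Even outside $\mathcal E$, we have $\|G^v\|\le b\sqrt T$.

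(c) $\mathbf EN\le\mathbf EN_++N_0$.

*Proof.* (a) Before the last round of a period there have been fewer than $m$ splits, so at most $m$ groups are alive. Steps 1 and 2 of that round can split these groups. They split a newly created group only if $\|x_t^v\|^2>b^2$, which holds for at most $1/b^2$ groups of each of the $\Lambda$ lengths. Since $\Lambda/b^2\le m$, there are fewer than $3m$ splits before step 5. Step 5 adds at most $3m$. Each split creates at most two groups, and every period but the last has at least $m$ splits.

(b) Consider the $k$-th group created, and a modified run in which its tracker is ignored. In that run the successive values of $G^v$ are independent of the tracker's seed. The real run agrees with the modified one until the tracker causes a split, after which the tracker is erased. A union bound over $12mT$ groups and $T$ reports gives the probability.

On $\mathcal E$, a group that survives step 5 has $\|G^v\|<4\tau$, and one update changes this norm by at most $b$. The last claim follows from $V^v\le b^2$ and Cauchy–Schwarz.

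(c) Each split in step 2 has $V^v+\|x_t^v\|^2>b^2$. Over all such splits, the first terms sum to at most $T$ and the second terms to at most $\Lambda T$. So there are at most $2\Lambda T/b^2$ of them. Step 1 makes at most $\pi mT=\Lambda T/b^2$ splits in expectation. On $\mathcal E$, each group split in step 5 is large. The complement of $\mathcal E$ contributes at most $6mT\cdot T^{-2}\le3m$. $\Box$

Let $\bar w_t$ be the vector of individual weights at the start of round $t$. Splits do not change it.

**Lemma A.2.**
$$\mathbf E\sup_{u:\,\gamma_m(u)\le\gamma}\Big[\sum_ta_t(\bar w_t-u)\cdot x_t-\frac{\|u\|^2}{2\eta}\Big]\le\frac{\eta T}2+61\kappa\,\mathbf EN+62\kappa m.$$

*Proof.* At step 4 we have $x_t=x_t^A+\sum_vx_t^v$, where $x_t^A$ is the restriction to $A$. Since $\bar w_t$ is supported on $A$,
$$\sum_ta_t(\bar w_t-u)\cdot x_t=\sum_ta_t(\bar w_t-u)\cdot x_t^A-\sum_vG^v\cdot u,$$
where each $G^v$ takes its final value. Telescope $\|\bar w_t-u\|^2$ and apply Lemma 3.2. The first sum on the right is then at most $\|u\|^2/(2\eta)+\eta T/2$, plus $m\gamma^2/\eta\le\kappa m$ for each period.

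Within one period, groups of the same length are disjoint, and there are at most $12m$ of them. Each $G^v$ vanishes on $J$. Hence the groups of one period satisfy
$$\sum_v|G^v\cdot u|\le\Lambda\cdot12m\gamma\cdot\max_v\|G^v\|.$$
On $\mathcal E$ this is at most $60\kappa m$, so all periods together cost at most $61\kappa(N+m)$. Outside $\mathcal E$ the additional cost is at most $\kappa mT^{3/2}$, which contributes at most $\kappa m$ in expectation. $\Box$

The next lemma is the central step.

**Lemma A.3.** In model P, let $\ell_v=\sum_ta_t\omega_t^vz_t^v$, where $\omega_t^v$ is the shared weight used in round $t$. Then
$$\mathbf E\sum_v\ell_v\le21\kappa(3\,\mathbf EN+1)-125\kappa\,\mathbf EN_+.$$

*Proof.* Let $v$ be the $k$-th group created, and condition on the history before its seeds are drawn. Put $S=\sum_ta_tz_t^v$. Muting ensures $\sum_t(z_t^v)^2\le16b^2$, so (4) gives
$$\ell_v\le4rb-r|S|.\tag{6}$$
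Let $\mathbb P$ be the law of the run. Let $\mathbb Q$ be its law when the term $\omega^vz_t^v$ is omitted from (2), with all other rules unchanged.

*The two laws are close.* Fix the adversary's coins and all seeds. The run is then the same function of the predictions under both laws. Given the earlier predictions, $p_t$ is Gaussian with standard deviation $2r\tau$ under each law, and the two means differ by $\omega_t^vz_t^v$. The chain rule gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{r^2\cdot16b^2}{2(2r\tau)^2}=\frac{2b^2}{\tau^2}.$$
This remains true for the joint laws of coins, seeds and predictions. By Pinsker's inequality, their total variation distance is at most $b/\tau$.

*Under $\mathbb Q$, a large group often has large $|S|$.* Under $\mathbb Q$ the signs $s^v$ affect neither the predictions nor the splits. They are therefore independent of the sequence $(x_t^v,a_t)$ and of the lifetime of $v$. Condition on these. By (5), $|s^v\cdot G^v|\ge\|G^v\|/2$ with probability at least $3/16$. By Markov's inequality, $v$ is muted with probability at most $V^v/(16b^2)\le1/16$. If it is not muted, then $S=s^v\cdot G^v$. Hence
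$$\mathbb Q(|S|\ge\tau/2)\ge\tfrac18\,\mathbb Q(v\text{ is large}).$$

It follows that $\mathbb P(|S|\ge\tau/2)\ge\frac18\mathbb P(v\text{ is large})-2b/\tau$. With (6), this gives
$$\mathbf E\,\ell_v\le5rb-\frac{r\tau}{16}\,\mathbb P(v\text{ is large}).$$
Here $5rb\le21\kappa$ and $r\tau/16=125\kappa$. Average over histories, sum over $k$, and apply Lemma A.1(a). $\Box$

**Lemma A.4.** In model W, write $p_t=\bar w_t\cdot x_t+d_t+Z_t$, where $d_t=-\Lambda\eta\sum_vG^v\cdot x_t^v$ uses the groups and values at the start of round $t$. Then $Z_t$ has mean zero given $(f_t,\ \bar w_t\cdot x_t+d_t)$, and
$$\mathbf EZ_t^2\le\frac{C\Lambda m\gamma^4}{\eta^2},\qquad\sum_ta_td_t\le2\Lambda\eta T-120\kappa N_+.$$

*Proof.* Condition on the adversary's coins, the tracker seeds, the earlier exposure coins, and the signs of groups exposed earlier. These determine $x_t$, $f_t$, $\bar w_t$, the current groups and their vectors $G^v$. The signs of the current groups have influenced none of these, so they retain their original independent laws.

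We have $\mathbf E(s\cdot G)(s\cdot x)=G\cdot x$ and $\mathbf E(s\cdot G)^2(s\cdot x)^2\le3\|G\|^2\|x\|^2$. Thus $Z_t$ has conditional mean zero and conditional variance at most $3\Lambda^2\eta^2\max_v\|G^v\|^2/\pi$. Lemma A.1(b) gives $\mathbf E\max_v\|G^v\|^2\le17\tau^2$, which proves the variance bound.

Next fix a group $v$. The rounds in which it is updated contribute
$$-\frac{\Lambda\eta}2\Big(\|G^v\|^2-\sum_ta_t^2\|x_t^v\|^2\Big)$$
to $\sum_ta_td_t$, where $G^v$ now takes its final value. This also holds if $v$ was created in step 1 or 2, since it starts with $G^v=0$.

There is at most one round in which $v$ is alive at the start but is split before the update. That round contributes at most $\Lambda\eta(\|G^v\|^2/4+\|x_t^v\|^2)$. Groups alive at the same time are disjoint, so summing gives
$$\sum_ta_td_t\le\frac32\Lambda\eta T-\frac{\Lambda\eta}4\sum_v\|G^v\|^2.$$
Finally, $\Lambda\eta\tau^2/4=120\kappa$. $\Box$

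*Proof of Theorem 3.1.* By convexity, $\mathrm{Reg}(u)\le\sum_ta_t(p_t-u\cdot x_t)$. This is the sum in Lemma A.2, plus the sum in Lemma A.3 or A.4, plus $\sum_ta_tZ_t$.

The total coefficient of $\mathbf EN$ is $124\kappa$ in model P and $61\kappa$ in model W. The coefficient of $\mathbf EN_+$ is $-125\kappa$ and $-120\kappa$, respectively. By Lemma A.1(c), the first two parts contribute, beyond $\|u\|^2/(2\eta)$, at most
$$C(\Lambda\eta T+\kappa N_0)\le C(\Lambda^2\eta T+\Lambda m\gamma^2/\eta).$$

In both models $p_t=\bar p_t+Z_t$, where $Z_t$ has mean zero given $(f_t,\bar p_t)$ and $\mathbf EZ_t^2\le\sigma^2$. Since $|a_t|\le1$, we have $\mathbf E\,a_tZ_t\le\sigma$. We also have
$$\mathbf E\,a_tZ_t=\mathbf E\big[(f_t'(\bar p_t+Z_t)-f_t'(\bar p_t))Z_t\big]\le\beta\sigma^2.\qquad\Box$$

## B Proof of Theorem 3.2

Take $u\in U$ of norm $R$, let $x_t=u/R$, and let $f_t(p)=\pm p$ with independent uniform signs. This forces regret at least $R\sqrt{T/2}$ in every model. It remains to prove the bound $cT\epsilon_X(m)$ for $m=48M$.

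Let $h=\Gamma_m$, and assume $h>0$. There are orthonormal vectors $e_1,\dots,e_m$ such that
$$u_\chi=h\sum_i\chi_ie_i\in U\qquad\text{for all }\chi\in\{\pm1\}^m.$$
The adversary draws $\chi$ uniformly, once, and we bound the regret against $u_\chi$.

Let $\phi$ be the Huber function, equal to $\beta p^2/2$ for $|p|\le1/\beta$ and to $|p|-1/(2\beta)$ otherwise. A $\beta'$-smooth loss is $\beta$-smooth when $\beta'\le\beta$, so we may decrease $\beta$. We arrange that $\beta h\le1/64$ in model P and $\beta h\le2^{-14}m^{-1/4}$ in model W. This changes $\epsilon_X(m)$ by at most a constant factor.

In these two models the adversary uses the following scheme. Let $q=1$ in model P and $q=m$ in model W, and fix $0<\delta\le1/8$ and $\lambda>0$. Time is divided into phases of length
$$n=\lfloor m/(64q\delta^2)\rfloor\ge m/(128q\delta^2).$$
Each phase starts with $\xi=0$. The pair $(x_t,f_t)$ is drawn from a law determined by $\theta_t=\delta(\chi-\xi_t)$. The adversary then computes a vector $g_t\in\mathbb R^m$ from $x_t$ and the learner's output. It sets $\xi_{t+1}$ to the projection of $\xi_t+(2\lambda/\delta)g_t$ onto $[-1,1]^m$.

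**Lemma B.1.** Suppose the law of $(x_t,f_t)$ given $\theta_t$ always has divergence at most $4q\delta^2$ from one fixed law. Suppose also that $\mathbf Ef_t(p_t)\ge\mathbf E[\lambda\|g_t\|^2-g_t\cdot\theta_t]$. Then:

(a) The learner's expected average loss in each phase is at least $-32q\delta^4/\lambda$.

(b) In each round, $\mathbf E\,\chi\cdot\theta_t\ge\delta m/2$.

*Proof.* (a) Apply (4) with gradients $-g_t$ and comparator $\chi$. Over one phase,
$$\sum_tg_t\cdot\theta_t\le\frac{\delta^2m}{4\lambda}+\lambda\sum_t\|g_t\|^2.$$
Take expectations and divide by $n$.

(b) Let the learner's *view* consist of its random string, its state at the start of the phase, and its coins, examples and losses since then. The string and the state carry at most $M\ln2\le m/16$ nats of information about $\chi$. Since $\xi_t$ is a function of the view, $\theta_t$ is determined by $\chi$ and the view. By the chain rule and the divergence assumption, each round adds at most $4q\delta^2$ nats. Thus $I(\chi;\xi_t)\le m/8$.

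For every fixed $\xi\in[-1,1]^m$, we have $\ln\mathbf Ee^{\chi\cdot\xi/2}\le m/8$. The Donsker–Varadhan inequality, used as in [20], gives $\frac12\mathbf E\,\chi\cdot\xi_t\le m/8+m/8$. Hence $\mathbf E\,\chi\cdot(\chi-\xi_t)\ge m/2$. $\Box$

Put $s=\delta\sqrt q$. In each of the two models we will choose $s\ge c(\beta qh)^{1/3}$ and show that the expected average regret in a phase is at least $hs/32$. This suffices, since $hs\ge c\epsilon_X(m)$. Indeed, if $T\ge n$, complete phases cover at least half of the rounds, and we use zero losses in the rest. If $T<n$, then $R\sqrt T\ge h\sqrt{mT}\ge8Ths$, and the first lower bound is enough.

### B.1 Model P

Draw $i\in[m]$ uniformly and $y\in\{\pm1\}$ with mean $\theta_{t,i}$. Set
$$x_t=e_i,\qquad f_t(p)=\tfrac12\big(\phi(p)-yp\big).$$
A sign with mean $\theta$ has divergence at most $\theta^2$ from a uniform sign, so the divergence condition holds.

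Let $\tilde p_t$ be $p_t$ clipped to $[-1/\beta,1/\beta]$. Clipping does not increase $f_t$, so $f_t(p_t)\ge\beta\tilde p_t^2/4-y\tilde p_t/2$. Let $g_t$ equal $\tilde p_t/2$ in coordinate $i$ and zero elsewhere. Given the past, $\chi$ and $i$, the label $y$ is independent of $p_t$. Thus Lemma B.1 applies with $\lambda=\beta$.

By part (b), the comparator's expected loss in each round is at most $\beta h^2/4-h\delta/4$. Choose $\delta=(\beta h)^{1/3}/8$. Since $\beta h\le1/64$, we have $\beta h\le\delta/2$. The expected average regret is at least
$$\frac{h\delta}4-\frac{\beta h^2}4-\frac{32\delta^4}\beta\ \ge\ h\delta\Big(\frac14-\frac18-\frac1{16}\Big)=\frac{hs}{16}.\qquad\Box$$

For an $L_p$ ball, the $e_i$ can be coordinate vectors, so each example has one nonzero feature.

### B.2 Model W

Draw $z\in\{\pm1\}^m$ with independent coordinates and mean $\theta_t$. Set
$$x_t=x(z):=m^{-1/2}\sum_iz_ie_i,\qquad f_t(p)=\tfrac12\phi(p)-\tfrac14p.$$
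The divergence from uniform $z$ is at most $\|\theta_t\|^2\le4m\delta^2$. The prediction is $p_t=\omega\cdot z$, where $\omega_i=w_t\cdot e_i/\sqrt m$. Condition on the past, $\chi$ and $w_t$.

Let $z'$ be an independent copy of $z$, and put $Y=\omega\cdot(z-z')/2$. The variables $(z_i-z_i')/2$ are independent and symmetric. They take values in $\{0,\pm1\}$ and have variance $(1-\theta_{t,i}^2)/2\ge15/32$. Therefore $\mathbf EY^4\le3(\mathbf EY^2)^2$, and (5) gives $\Pr(|Y|\ge\|\omega\|/3)\ge3/16$.

The function $\phi$ is even and convex, and $\phi(p)\ge\frac12\min\{\beta p^2,|p|\}$. Hence
$$\mathbf E\phi(p_t)\ge\mathbf E\phi(Y)\ge\min\{\beta\|\omega\|^2/96,\ \|\omega\|/32\}.$$
There are two cases.

- If $\|\omega\|\le16/\beta$, put $g_t=\omega/4$. Then $\mathbf E\phi(p_t)\ge\beta\|\omega\|^2/512$, so $\mathbf Ef_t(p_t)\ge\beta\|g_t\|^2/64-g_t\cdot\theta_t$.
- Otherwise put $g_t=0$. Now $\mathbf E\phi(p_t)\ge1/(2\beta)$. Since $f_t\ge\phi/4-1/(8\beta)$, we get $\mathbf Ef_t(p_t)\ge0$.

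So Lemma B.1 applies with $\lambda=\beta/64$. Choose $s=\delta\sqrt m=(\beta hm)^{1/3}/64$. Our bound on $\beta h$ gives $\delta\le1/8$, $\beta h\le s/8$ and $\beta hs\le1/32$. By part (a), the learner's expected average loss is at least $-2048s^4/(\beta m)=-hs/128$.

The comparator predicts $h\,\chi\cdot z/\sqrt m$. This has mean at least $hs/2$ by part (b), and second moment at most $h^2(1+4s^2)$. Its expected loss is therefore at most
$$\frac{\beta h^2(1+4s^2)}4-\frac{hs}8\le-\frac{hs}{16}.$$
The expected average regret is at least $hs/32$. $\Box$

### B.3 Model S

Fix the random string and a round $t$. For each of the $2^M$ states, let $\psi(z)$ be the learner's mean prediction on $x(z)$, and define
$$D=\{yz:\ z\in\{\pm1\}^m,\ y\in\{\pm1\},\ y\psi(z)\le0\}.$$
For every $z$, this set contains $z$ or $-z$, so it has density at least $1/2$. Concentration on the cube states that
$$\Pr(\chi\in D)\,\Pr(\mathrm{dist}(\chi,D)\ge k)\le e^{-k^2/m},$$
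where $\mathrm{dist}$ is Hamming distance. Hence, except with probability $2^{M+1}e^{-m/16}\le1/4$, the vector $\chi$ is within distance $m/4$ of the set $D$ of every state.

The adversary looks at the actual state and picks the point $yz\in D$ closest to $\chi$. It plays $x_t=x(z)$ and $f_t(p)=-yp$. The learner's expected loss is nonnegative, while
$$\mathbf E\,\chi\cdot yz\ge\frac34\cdot\frac m2-\frac m4=\frac m8.$$
So the comparator's expected loss is at most $-h\sqrt m/8$ in every round. This completes the proof of Theorem 3.2. $\Box$

Finally, we prove the lower bound stated in Section 3.4. Take $m=M+2$ coordinate vectors and $u_\chi=\chi/m$. Each state determines the signs of the mean predictions on these vectors, with ties broken arbitrarily. With probability at least $3/4$, the vector $\chi$ differs from all $2^M$ sign patterns. In that case the adversary presents a coordinate $i$ where $\chi$ differs from the current pattern, with $f_t(p)=-\chi_ip$. Otherwise it uses a zero loss. The expected regret is at least $3T/(4(M+2))$.
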